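# Overlapping Groups Square the Number of Candidates: Minimax Regret of Dueling Bandits with Bidirectional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback augmentation lets one human comparison count for every pair drawn from the same two groups of candidates. Suppose that groups may overlap freely, but that each candidate takes part in at most $k$ such group comparisons. A proposed winner can then be checked as cheaply as if it had $k$ rivals. We ask whether it can also be found that cheaply, and show that it cannot. In the worst case over dependency structures, and with ties allowed, the minimax regret is $\Theta(\min\{T,k\sqrt T\})$, which is the rate of a dueling bandit with $k^2$ arms. The upper bound has no logarithmic factor and does not depend on the number of candidates or groups. For a strict Condorcet winner with gap $\Delta$, the same algorithm has regret $O((k\log T+k^2)/\Delta)$. Both terms are necessary, the second up to a factor $2^{O(\log^*k)}$. The construction behind this last bound also gives unambiguous DNFs of width $k$ with bounded-error randomized query complexity $k^2/2^{O(\log^*k)}$, where earlier separations lost a polylogarithmic factor.

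## 1 Introduction

Preference elicitation is expensive when every pair of candidates must be judged separately. Wang, Sun and Li (2025) reduce this cost in the dueling bandit (DB) framework by reusing each comparison for related pairs. Their regret analysis assumes that dependencies are bidirectional, and their algorithm relates pairs through possibly overlapping groups. They state a regret bound of order $\hat K^2\log T$, where $\hat K$ is the larger of the number of groups and the size of the largest group.

Overlapping groups can be both numerous and large while each candidate remains simple to assess. We therefore study a local quantity, the *width* $k$: the largest number of group comparisons that involve a single candidate. We consider three research questions (RQs).

**RQ1**: *Does the width alone control the regret, however many candidates and groups there are?*

Bounds for learning with side observations usually carry a logarithm of the number of actions (Mannor and Shamir 2011; Alon et al. 2017). Here that logarithm can exceed $k$ itself. We avoid it by tracking, for each group comparison, the uncertainty about which side contains the winner.

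**RQ2**: *Is a problem of width $k$ as easy as a problem with $k$ candidates?*

Without augmentation, $K$ candidates give width $k=K-1$, and regret $O(\sqrt{kT})$ is achievable (Saha and Gaillard 2022). One might expect this rate to survive augmentation. We show that overlap can raise it to $k\sqrt T$.

**RQ3**: *Does the difficulty remain when one candidate beats all others by a fixed margin?*

Our example for RQ2 contains ties. Breaking them costs width, and the tie-breaking comparisons may reveal the winner. We resolve both problems with a recursive construction that adapts tools from query complexity.

Our contributions are as follows.

- We prove the regret bound $O(\min\{k\sqrt T,(k\log T+k^2)/\Delta\})$ for every structure of width $k$. For disjoint groups, this replaces the product $\hat K^2\log T$ by the sum $\hat K\log T+\hat K^2$.
- We prove a matching lower bound of $\Omega(\min\{T,k\sqrt T\})$.
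- We show that the term $k^2/\Delta$ is necessary, up to $2^{O(\log^*k)}$, for strict Condorcet winners. This also sharpens the known separation between randomized query complexity and unambiguous certificate complexity.

## 2 Problem Formulation

Let $\mathcal A$ be a finite set of $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $p_{i,j}=1-p_{j,i}$. In round $t$ the learner chooses arms $I_t,J_t$, possibly equal, and observes the outcome of one independent duel between them.

**Bidirectional dependency.** Wang, Sun and Li model a related observation for $(i,j)$ as $\mathrm{Bernoulli}(w\,p_{i,j})$ with $w\le1$. Their algorithm takes this observation to be the recorded outcome of another pair $(m,n)$. Together these give $p_{m,n}=w\,p_{i,j}\le p_{i,j}$. If the dependency also holds in the other direction, then $p_{m,n}=p_{i,j}$. We therefore model bidirectional dependencies as known equalities between entries of the preference matrix.

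A *block* is an ordered pair $e=(A_e,B_e)$ of nonempty sets of arms, called its *sides*. A pair $\{i,j\}$ *crosses* $e$ if $(i,j)$ or $(j,i)$ lies in $A_e\times B_e$. A *dependency structure* is a finite list of blocks, known to the learner, such that every pair of distinct arms crosses at least one block. A pair related to no other pair forms a block with singleton sides. A preference matrix *respects* the structure if there are numbers $\theta_e$ with

$$p_{i,j}=\tfrac12+\theta_e\qquad\text{for all }(i,j)\in A_e\times B_e .$$

A block is *proper* if its sides are disjoint. Any other block has $\theta_e=0$, since $p_{i,i}=1/2$. For example, the block $(A,A)$ declares the arms of $A$ equivalent. The *width* of the structure is

$$\max_{i\in\mathcal A}\ \#\{e: i\in A_e\cup B_e\}.$$

For $C$ disjoint groups of sizes $K_1,\dots,K_C$, with no sharing inside a group, the width is $C-2+\max_cK_c<2\hat K$.

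**Regret.** An *instance* is a matrix that respects the structure, together with an arm $*$ such that $\Delta_j:=p_{*,j}-\frac12\ge0$ for all $j$. Its *gap* is $\Delta=\min_{j\ne *}\Delta_j$. The case $\Delta>0$ is the usual Condorcet assumption. We also allow $\Delta=0$, with $1/0=\infty$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\frac{\Delta_{I_t}+\Delta_{J_t}}2 .$$

We write $[N]=\{1,\dots,N\}$, and $\log^*k$ for the number of applications of $\log_2$ needed to bring $k$ to at most $1$.

## 3 Method

### 3.1 Posterior Self-Play: A Potential on Blocks

We first analyze Thompson sampling under an arbitrary finitely supported prior on instances. Minimax duality then removes the prior.

> **Algorithm 1: Posterior self-play**
>
> For $t=1,\dots,T$:
> 1. Compute the posterior distribution $q_t$ of the winner $*$.
> 2. Draw $I_t$ and $J_t$ independently from $q_t$ and observe their duel.

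Let $\mathbb E_t$ denote expectation given the history before round $t$. Our potential and its expected decrease are

$$\Phi_t=\sum_{e\text{ proper}}\sqrt{q_t(A_e)\,q_t(B_e)},\qquad D_t=\Phi_t-\mathbb E_t\Phi_{t+1}.$$

We write $e\ni *$ if $e$ is a proper block with $*$ on one side, and we then call the other side $O_e$. Define

$$g_t=\sum_{e\ni *}|\theta_e|\,q_t(O_e).$$

**Lemma 1.** *If the width is at most $k$, then Algorithm 1 satisfies:*

1. $0\le\Phi_t\le k/2$ *and* $D_t\ge0$;
2. $\mathbb E_tr_t\le\mathbb E_tg_t\le\min\{\sqrt{\Phi_tD_t},\ \Phi_t^2\}$;
3. $g_t\ge\dfrac{\Delta}{k}\cdot\dfrac{\Phi_t^2}{1+\Phi_t}$.

**Theorem 1.** *Fix a structure of width at most $k$ and a horizon $T$.*

*(a) For every finitely supported prior, Algorithm 1 has Bayesian regret at most $\frac k2\sqrt T$.*

*(b) There is an algorithm, depending only on the structure and $T$, whose regret on every instance satisfies*

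$$R(T)\le 2+\min\Big\{4k\sqrt T,\ \frac{4k\ln T+6k^2}{\Delta}\Big\}.\tag{1}$$

Appendices B.1 and B.2 contain the proofs.

> **Insights on RQ1**: *The width controls the regret. Neither the number of candidates nor the number and size of the groups appears, even inside a logarithm.*

### 3.2 A Grid of Overlapping Groups: The Minimax Rate

Let $N\ge2$ be even. The arms of the *grid structure* are the pairs $(v,\phi)$ with $v\in[N]$ and $\phi\in[N]^{v-1}$. There are two families of groups:

$$G_u=\{(v,\phi):v=u\},\qquad F_{u,i}=\{(v,\phi):v>u,\ \phi(u)=i\}.$$

The blocks are $(G_u,G_u)$ for $u\in[N]$, and $(G_u,F_{u,i})$ for $u<N$ and $i\in[N]$. Every pair of distinct arms crosses exactly one block, and the width is at most $2N$.

View the proper blocks as cells $(u,i)$ of a grid, and call a cell positive if $G_u$ wins it. The arm $(v,\phi)$ is a winner when row $v$ is entirely positive and $\phi$ points to a negative cell in each earlier row. Checking this involves fewer than $2N$ cells, but finding the positive row can require order $N^2$.

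**Theorem 2.** *There is a universal $c>0$ with the following property. For every $k\ge1$ there is a structure of width at most $k$ on which, for every $T$, every algorithm has $R(T)\ge c\min\{T,k\sqrt T\}$ on some instance.*

The proof is in Appendix B.4. Since $R(T)\le T/2$ always holds, Theorems 1 and 2 give

$$\sup_{\text{width}\le k}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}R(T)=\Theta\big(\min\{T,k\sqrt T\}\big).$$

> **Insights on RQ2**: *A problem of width $k$ can be as hard as a DB problem with $k^2$ candidates. Up to a constant factor, its minimax regret is never larger.*

### 3.3 Removing the Ties: A Recursive Construction

Giving the grid a strict winner raises two difficulties. First, comparisons that identify $\phi$ would reveal the negative cells. We store $\phi$ in one of exponentially many tables and make the address of that table hard to learn, following the cheat sheets of Aaronson, Ben-David and Kothari (2016).

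Second, storing $\phi$ adds $N\log_2N$ to the width. We offset this by replacing each cell with a copy of the same construction of width about $\log_2N$. The cells then use as much width as the table, and each is harder to evaluate by a factor of nearly $\log^2N$. Each level of this recursion loses a constant factor, and there are $O(\log^*k)$ levels.

**Theorem 3.** *There is a function $1\le\Lambda(k)\le2^{O(\log^*k)}$ with the following property. For every $k\ge2$ there is a structure of width at most $k$, with only proper blocks, such that for all $T$ and $\Delta\in(0,\frac12]$, every algorithm has*

$$R(T)\ge\frac14\min\Big\{\Delta T,\ \frac{k^2}{\Lambda(k)\,\Delta}\Big\}$$

*on some instance in which $\Delta_j=\Delta$ for every $j\ne*$.*

The proof is in Appendix B.5. Choosing $\Delta=\min\{\frac12,k/\sqrt{\Lambda(k)T}\}$ gives the minimax lower bound $\frac18\min\{T,k\sqrt{T/\Lambda(k)}\}$ for strict Condorcet winners. The gap-dependent part of (1) is also nearly tight.

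**Corollary 1.** *Let $k\ge2$, $0<\Delta\le\frac14$ and $T\ge k^2/\Delta^4$. In the worst case over structures of width at most $k$, the minimax regret over instances with gap at least $\Delta$ is*

$$\Omega\Big(\frac{k\ln T+k^2/\Lambda(k)}{\Delta}\Big)\qquad\text{and}\qquad O\Big(\frac{k\ln T+k^2}{\Delta}\Big).$$

**Connections to query complexity.** For a Boolean function $f$, let $\mathrm{UC}_1(f)$ be the least width of a DNF for $f$ in which no input satisfies two terms. Let $\mathrm R^{\rm dt}(f)$ be its randomized query complexity with error $1/3$. Every $f$ satisfies $\mathrm R^{\rm dt}(f)=O(\mathrm{UC}_1(f)^2)$ (Göös 2015). Göös et al. (2018b) showed that this is tight up to polylogarithmic factors. The noiseless case of our construction reduces that loss.

**Corollary 2.** *For every $k\ge2$ there is a total Boolean function $f$ with $\mathrm{UC}_1(f)\le k$ and $\mathrm R^{\rm dt}(f)\ge k^2/\Lambda(k)$.*

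Both corollaries are proved in Appendix B.6.

> **Insights on RQ3**: *Even with a clear winner, a nearly quadratic search cost is unavoidable. It is paid once and does not multiply $\log T$, but it can dominate the regret until $T$ is almost exponential in $k$.*

## 4 Conclusions

We determined the worst-case regret of dueling bandits with bidirectional group dependencies in terms of their width. The coefficient of $\log T$ is that of a problem with $k$ candidates, whereas the minimax regret is that of a problem with $k^2$ candidates. An analysis that keeps only the logarithmic term can therefore overstate the benefit of augmentation by a factor nearly linear in $k$.

## A Related Work

### A.1 Dueling Bandits

**Unstructured and dependent arms.** Without dependencies, the optimal gap-dependent regret has order $K\log T/\Delta$ in the worst case (Yue et al. 2012; Komiyama et al. 2015). Saha and Gaillard (2022) attain it together with $O(\sqrt{KT})$. Chen and Frazier (2016) and Sui et al. (2017) relate arms through utilities or kernels. Our model comes from Wang, Sun and Li (2025), who relate pairs directly. Separating the cost of finding a winner from the cost of verifying it is the theme of Karnin (2016).

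**Side observations.** Feedback-graph bounds (Mannor and Shamir 2011; Alon et al. 2017) suggest the rate $\sqrt{kT\log K}$ for our problem. On the grid, $\log K=\Theta(k\log k)$, so Theorem 1 is smaller than this by an unbounded factor. Theorems 2 and 3 show that the logarithm cannot simply be deleted.

**Posterior sampling.** Our upper bound uses the information-ratio method (Russo and Van Roy 2016) and minimax duality (Bubeck et al. 2015). Lekang and Lamperski (2019) apply the method to duels with Shannon entropy as the potential. Lattimore and Szepesvári (2019) remove logarithms by using other concave potentials. Our gap-dependent step is a Bayesian form of self-bounding (Zimmert and Seldin 2021). The new ingredient is a potential that couples the two sides of each block.

### A.2 Query Complexity

The grid is the Tribes function, whose hard distribution is standard (Jayram, Kumar and Sivakumar 2003). Pointers to its zeros were introduced by Göös, Pitassi and Watson (2018a) and developed for randomized algorithms by Ambainis et al. (2017) and Göös et al. (2018b). Ambainis, Kokainis and Kothari (2016) alternate AND, OR and cheat-sheet steps, losing polylogarithmic factors at each stage. We use the same operations with exponentially separated sizes, and our analysis loses only a constant per stage.

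Pabbaraju (2026) separates $\mathrm{UC}_1$ quadratically from certificate complexity with no logarithmic loss. This does not give a bounded-error separation: a close variant of his function is computable with $O(k)$ randomized queries (Ambainis, Iraids and Kokainis 2026). To our knowledge, all earlier bounded-error separations lose at least a logarithmic factor.

Measuring hardness by squared Hellinger distance per expected query follows Ben-David and Blais (2020a). Noiseless lower bounds need not transfer to queries with small bias (Ben-David and Blais 2020b), so we work with noisy queries throughout.

## B Theoretical Analysis

We first prove the upper bound. We then develop three lemmas on noisy queries and apply them to the two constructions.

### B.1 The Potential: Proof of Lemma 1

All sums are over proper blocks. Write $a_e=q_t(A_e)$, $b_e=q_t(B_e)$ and $s_e=\sqrt{a_eb_e}$. Each arm lies in at most $k$ blocks, so $\Phi_t\le\frac12\sum_e(a_e+b_e)\le k/2$.

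A block with $s_e=0$ contributes nothing to $\Phi_t$, $\mathbb E_t\Phi_{t+1}$ or $\mathbb E_tg_t$. For the other blocks, set

$$d_e=\mathbb E_t[\theta_e\mid *\in A_e]-\mathbb E_t[\theta_e\mid *\in B_e].$$

Since $\theta_e\ge0$ when $*\in A_e$ and $\theta_e\le0$ when $*\in B_e$, we have $d_e\in[0,1]$ and

$$\mathbb E_tg_t=\sum_es_e^2d_e\le\Phi_t^2 .\tag{2}$$

Every arm $j$ with $\Delta_j>0$ lies in $O_e$ for some $e\ni*$ with $|\theta_e|=\Delta_j$. Hence $\mathbb E_tr_t=\mathbb E_t\sum_jq_t(j)\Delta_j\le\mathbb E_tg_t$.

Now condition also on $(I_t,J_t)$, which does not change the posterior. Let $\alpha$ and $\beta$ be the probabilities that $I_t$ wins given $*\in A_e$ and given $*\in B_e$, respectively. By Bayes' rule, the expected next value of $s_e$ is

$$s_e\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big)\le s_e\sqrt{1-(\alpha-\beta)^2}\le s_e\Big(1-\frac{(\alpha-\beta)^2}2\Big).$$

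This is at most $s_e$ for every pair. With probability $2s_e^2$ the pair crosses $e$, and then $|\alpha-\beta|=d_e$. Therefore $D_t\ge\sum_es_e^3d_e^2\ge0$. Applying Cauchy–Schwarz to (2) gives

$$(\mathbb E_tg_t)^2\le\sum_es_e\cdot\sum_es_e^3d_e^2\le\Phi_tD_t .$$

This proves parts 1 and 2.

For part 3 we may assume $\Delta>0$. Let $\sigma=\sum_{e\ni*}q_t(O_e)$, so that $g_t\ge\Delta\sigma$. The sets $O_e$ cover all arms other than $*$, so $1-q_t(*)\le\sigma$. The blocks containing $*$ contribute at most $\sum_{e\ni*}\sqrt{q_t(O_e)}\le\sqrt{k\sigma}$ to $\Phi_t$. The others contribute at most $\frac k2(1-q_t(*))\le\frac k2\sigma$.

With $y=\sqrt{k\sigma}$, we thus have $\Phi_t\le y+y^2/2$. The function $x^2/(1+x)$ is increasing for $x\ge0$, and $(y+y^2/2)^2\le y^2(1+y+y^2/2)$. Hence $\Phi_t^2/(1+\Phi_t)\le k\sigma\le kg_t/\Delta$. ∎

### B.2 Regret Analysis: Proof of Theorem 1

**Part (a).** For every $s\le T$, telescoping gives $\mathbb E_s\sum_{t=s}^TD_t\le k/2$. By Lemma 1 and Cauchy–Schwarz,

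$$\mathbb E_s\sum_{t=s}^Tg_t\le\sqrt{T\cdot\frac k2\cdot\frac k2}=\frac k2\sqrt T.\tag{3}$$

The case $s=1$ is the claim.

**Part (b).** Fix a finitely supported prior. The gap $\Delta$ is now a random variable. Let $\Gamma=\mathbb E\sum_{t=1}^Tg_t$, which bounds the Bayesian regret. Define

$$\psi(x)=x+2\ln(1+x\sqrt T),\qquad W=\psi(k/2)\le\tfrac32k+\ln T,$$

$$L_t=\psi'(\Phi_t)D_t,\qquad m_t=\frac{\Phi_t^2}{1+\Phi_t}.$$

The function $\psi$ is increasing and concave, so $0\le L_t\le\psi(\Phi_t)-\mathbb E_t\psi(\Phi_{t+1})$. Hence

$$\mathbb E_s\sum_{t=s}^TL_t\le W\qquad\text{for every }s.\tag{4}$$

If $\Phi_t\ge T^{-1/2}$, then $\psi'(\Phi_t)\ge1+1/\Phi_t$, and so $\Phi_tD_t\le m_tL_t$. Otherwise $\Phi_t^2<1/T$. In both cases Lemma 1 gives

$$\mathbb E_tg_t\le\sqrt{m_tL_t}+1/T.\tag{5}$$

Let $M_t=\sum_{s\le t}m_s$ and $\bar M_t=\min\{M_t,k^2T/W\}$. Both are known before round $t$. Call round $t$ *early* if $M_t\le k^2T/W$, and *late* otherwise.

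In an early round with $m_t>0$,

$$\sqrt{m_tL_t}\le\frac{\sqrt W\,m_t}{2\sqrt{M_t}}+\frac{L_t\sqrt{\bar M_t}}{2\sqrt W}.$$

The first terms sum to at most $\sqrt{W\bar M_T}$. For the second terms, (4) gives

$$\mathbb E\sum_{t=1}^TL_t\sqrt{\bar M_t}=\mathbb E\sum_{s=1}^T\Big(\sqrt{\bar M_s}-\sqrt{\bar M_{s-1}}\Big)\,\mathbb E_s\sum_{t=s}^TL_t\le W\,\mathbb E\sqrt{\bar M_T}.$$

By (5), the early rounds contribute at most $1+\frac32\mathbb E\sqrt{W\bar M_T}$ to $\Gamma$.

If a late round exists, then $\sqrt{W\bar M_T}=k\sqrt T$. Applying (3) at the first late round shows that the late rounds contribute at most $\frac12\mathbb E\sqrt{W\bar M_T}$. Thus $\Gamma\le1+2\,\mathbb E\sqrt{W\bar M_T}$.

Part 3 of Lemma 1 gives $\Gamma\ge\mathbb E[\Delta\bar M_T]/k$. Writing $\Gamma=2\Gamma-\Gamma$, we obtain

$$\Gamma\le2+\mathbb E\Big[4\sqrt{W\bar M_T}-\frac{\Delta\bar M_T}k\Big]\le2+\mathbb E\min\Big\{4k\sqrt T,\ \frac{4kW}\Delta\Big\}.$$

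So for every finitely supported prior, some algorithm satisfies (1) on average.

There are finitely many deterministic $T$-round algorithms, and a randomized algorithm is a mixture of them. Given a finite set of instances, apply von Neumann's minimax theorem to the regret minus the right side of (1). This yields one mixture that satisfies (1) on the whole set. For each instance, the mixtures satisfying (1) form a closed subset of a simplex. By compactness, some mixture satisfies (1) on all instances. ∎

### B.3 Noisy Queries

Fix $\Delta\in(0,\frac12]$ and put $\gamma=32\Delta^2$. An *input* $x$ assigns bits to a finite set of variables. A query to a variable returns its value with probability $\frac12+\Delta$ and the opposite value otherwise, independently each time. A *strategy* is a finite deterministic decision tree of such queries, in which variables may be repeated.

For an input distribution $\mu$, let $P_\mu(z)$ be the probability of reaching node $z$. We also write $P_\mu$ for the resulting distribution on leaves, and $\tau$ for the number of queries made.

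Let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard facts that $H^2$ is jointly convex, does not increase under post-processing, and satisfies $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. Define the *rate* $\mathcal I(\mu\|\nu)$ to be the least $\rho\ge0$ such that

$$H^2(P_\mu,P_\nu)\le\rho\,\mathbb E_\mu\tau\qquad\text{for every strategy}.$$

By convexity, this inequality extends to the outputs of randomized strategies. We record three elementary properties.

**(P1) Fixed inputs.** If $\tau_{\ne}$ counts the queries to variables on which $x$ and $x'$ differ, then $H^2(P_x,P_{x'})\le\gamma\,\mathbb E_x\tau_{\ne}$. For $\Delta\le\frac14$, this follows from the chain rule for KL and the bound $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. For $\Delta>\frac14$, it follows from $\mathrm{TV}\le P_x(\tau_{\ne}\ge1)$ and $\gamma\ge2$.

**(P2) Independent extra variables.** If $\tau_1$ counts the queries to the first factor, then

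$$H^2(P_{\mu\otimes\pi},P_{\nu\otimes\pi})\le\mathcal I(\mu\|\nu)\,\mathbb E_{\mu\otimes\pi}\tau_1 .$$

Indeed, a randomized strategy can simulate the second factor by itself.

**(P3) Hiding.** Suppose that every strategy satisfies $H^2(P_\nu,P_{\nu_i})\le\rho\,\mathbb E_\nu\tau_i$ for $i\in[n]$, where the $\tau_i$ count queries to disjoint sets of variables. Then convexity gives $\mathcal I(\nu\,\|\,\frac1n\sum_i\nu_i)\le\rho/n$.

To *cut* a strategy on a condition means to turn each node at which the condition first holds into a leaf. An existing leaf may be a cut node. The original leaves below a cut node $z$ contribute at most $P_\mu(z)+P_\nu(z)$ to $H^2(P_\mu,P_\nu)$.

**Lemma 2 (Change of reference).** *For all input distributions $\mu,\mu',\nu$,*

$$\mathcal I(\mu\|\mu')\le28\,\mathcal I(\nu\|\mu)+12\,\mathcal I(\nu\|\mu').$$

*Proof.* Cut a given strategy on the condition $P_\mu(z)<P_\nu(z)/4$, and let $\tau'$ be the number of queries of the cut strategy. Its internal nodes satisfy $P_\nu(z)\le4P_\mu(z)$. Summing over them gives $\mathbb E_\nu\tau'\le4\,\mathbb E_\mu\tau$.

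At a leaf $z$ of the cut strategy, let $a,b,c$ be the square roots of $P_\nu(z),P_\mu(z),P_{\mu'}(z)$. Put $\xi=|a-b|$ and $\eta=|a-c|$. If $z$ is not a cut node, it contributes $(b-c)^2\le2\xi^2+2\eta^2$ to the original $H^2(P_\mu,P_{\mu'})$. If it is a cut node, then $b<a/2$, so $b\le\xi$ and $c\le2\xi+\eta$. The leaves below it then contribute at most

$$b^2+c^2\le\xi^2+(2\xi+\eta)^2\le7\xi^2+3\eta^2.$$

Summing over $z$ gives $H^2(P_\mu,P_{\mu'})\le\big(7\,\mathcal I(\nu\|\mu)+3\,\mathcal I(\nu\|\mu')\big)\,\mathbb E_\nu\tau'$. ∎

**Lemma 3 (Finding the special bucket).** *Let $N$ be even, and split the variables into $N$ buckets. Suppose that $H^2(P_\nu,P_{\nu_v})\le\rho_1\mathbb E_\nu\tau_v$ for every strategy and every $v\in[N]$, where $\tau_v$ counts queries to bucket $v$. For $\ell\in\{0,1\}$, let $\hat\mu^\ell$ be the average of $\nu_v$ over $v\equiv\ell\pmod2$. Then $\mathcal I(\hat\mu^\ell\|\hat\mu^{1-\ell})\le80\rho_1/N$.*

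*Proof.* By (P3), $\mathcal I(\nu\|\hat\mu^\ell)\le2\rho_1/N$ for both values of $\ell$. Apply Lemma 2. ∎

To connect queries with duels, consider a structure in which every pair of distinct arms crosses exactly one block. Attach a variable $\mathrm{var}(e)$ to each proper block, and a label in $\{0,1\}$ to each arm. An input $x$ defines a matrix that respects the structure: set $\theta_e=\Delta$ if $x_{\mathrm{var}(e)}=1$ and $\theta_e=-\Delta$ otherwise. Each duel is then either one noisy query or a fair coin.

**Lemma 4 (From rates to regret).** *Suppose that, for $\ell=0,1$, every input in the support of $\mu^\ell$ defines an instance in which $\Delta_j=\Delta$ for all arms $j$ of label $1-\ell$. If $\mathcal I(\mu^0\|\mu^1)\le\rho$, then every algorithm has $R(T)\ge\frac\Delta4\min\{T,\frac1{4\rho}\}$ on one of these instances.*

*Proof.* Let $n=\min\{T,\lceil1/(4\rho)\rceil\}$. Let $Z$ be the label of an arm chosen uniformly from $I_1,J_1,\dots,I_n,J_n$. It is determined after at most $n-1\le1/(4\rho)$ queries, so its laws under $\mu^0$ and $\mu^1$ have total variation distance at most $\frac12$. Hence $P_{\mu^\ell}(Z\ne\ell)\ge\frac14$ for some $\ell$. The average regret under this $\mu^\ell$ is at least $n\Delta/4$. ∎

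### B.4 The Grid: Proof of Theorem 2

For $k\ge4$, let $N$ be the largest even integer at most $k/2$, so that $N\ge k/4$. Take variables $x_{u,i}$ for $u,i\in[N]$, with row $u$ as bucket $u$. Attach $x_{u,i}$ to the block $(G_u,F_{u,i})$ for $u<N$, and label the arm $(v,\phi)$ by the parity of $v$.

Let $\omega^1$ be the all-ones row, and let $\omega^0$ be the law of a row with exactly one zero, in a uniform position. By (P1) and (P3), $\mathcal I(\omega^1\|\omega^0)\le\gamma/N$. Lemma 2 with $\nu=\mu'=\omega^1$ then gives $\mathcal I(\omega^0\|\omega^1)\le28\gamma/N$.

Let $\nu=(\omega^0)^{\otimes N}$, and obtain $\nu_v$ by replacing row $v$ with $\omega^1$. By (P2), Lemma 3 applies with $\rho_1=28\gamma/N$. Thus $\mathcal I(\hat\mu^0\|\hat\mu^1)\le2240\gamma/N^2$.

For an input drawn from $\nu_v$, let $\phi(u)$ be the position of the zero in row $u<v$. The arm $(v,\phi)$ beats every earlier group through the cells $(u,\phi(u))$, beats every later group through row $v$, and ties with $G_v$. It is therefore a winner, and $\Delta_j=\Delta$ for all $j\notin G_v$. So Lemma 4 applies.

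For $k\le3$, take two arms $0,1$ with labels $0,1$, the single block $(\{1\},\{0\})$ and one variable. Lemma 4 applies to the two point masses with $\rho=\gamma$.

In both cases we may take $\rho=C_0\Delta^2/k^2$ for a universal $C_0\ge1$. Choose $\Delta=\min\{\frac12,k/\sqrt T\}$. Then $1/(4\rho)\ge T/(4C_0)$, so $R(T)\ge\Delta T/(16C_0)$. ∎

### B.5 The Recursive Construction: Proof of Theorem 3

A *design* is a structure with variables and labels, as described before Lemma 4, in which all blocks are proper. An arm *wins* on an input if it beats every other arm. A design is *$\rho$-hard* with distributions $\mu^0,\mu^1$ if the following hold for $\ell=0,1$:

- on every input in the support of $\mu^\ell$, some arm of label $\ell$ wins;
- $\mathcal I(\mu^\ell\|\mu^{1-\ell})\le\rho$.

The two-arm structure of Appendix B.4 is a $\gamma$-hard design of width $1$, which we call the *bit design*. None of the designs or distributions below depends on $\Delta$.

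#### Hidden tables

Let $\mathcal D$ be $\rho$-hard. Take $N$ disjoint copies of its variables, called *address copies*, and one table of further variables for each string in $\{0,1\}^N$. Draw $y\in\{0,1\}^N$ uniformly, and then draw address copy $i$ from $\mu^{y_i}$, independently over $i$. Let $\lambda$ be the resulting law when all tables are zero. For a fixed string $\phi$, let $\lambda_\phi$ be the law when table $y$ holds $\phi$ and the other tables are zero.

**Lemma 5.** $\mathcal I(\lambda\|\lambda_\phi)\le24\rho/N+2\gamma(3/4)^N$.

*Proof.* Under $\lambda$, the probability of reaching a node given $y$ factors over the address copies. The bits $y_i$ are therefore independent given any node $z$ with $P_\lambda(z)>0$. At such nodes put $\beta_i(z)=|2P_\lambda(y_i=1\mid z)-1|$, and at other nodes put $\beta_i(z)=0$. Cut the given strategy on the condition $\sum_i\beta_i(z)^2>N/4$.

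We first bound the probability of a cut. Fix $i$. Let $P^0,P^1$ be the leaf distributions of the cut strategy under $\lambda$ given $y_i=0$ and $y_i=1$, and let $\tau_i$ count its queries to address copy $i$. Summing over its leaves and using (P2),

$$\mathbb E_\lambda\beta_i^2=\sum_z\frac{(P^0(z)-P^1(z))^2}{2(P^0(z)+P^1(z))}\le H^2(P^0,P^1)\le\rho\,\mathbb E_\lambda[\tau_i\mid y_i=0]\le2\rho\,\mathbb E_\lambda\tau_i .$$

By Markov's inequality, $P_\lambda(\text{cut})\le8\rho\,\mathbb E_\lambda\tau/N$.

At an internal node of the cut strategy, the mean of the $\beta_i$ is at most $\frac12$. Each value of $y$ then has posterior probability at most $\prod_i\frac{1+\beta_i}2\le(3/4)^N$. So under $\lambda$, the cut strategy queries table $y$ at most $(3/4)^N\mathbb E_\lambda\tau$ times in expectation. Couple $\lambda$ and $\lambda_\phi$ so that the inputs differ only in table $y$. By (P1) and convexity, the squared Hellinger distance $h^2$ for the cut strategy is at most $\gamma(3/4)^N\mathbb E_\lambda\tau$.

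Finally, at a cut node,

$$P_\lambda(z)+P_{\lambda_\phi}(z)\le3P_\lambda(z)+2\Big(\sqrt{P_\lambda(z)}-\sqrt{P_{\lambda_\phi}(z)}\Big)^2.$$

Hence the original strategy has $H^2(P_\lambda,P_{\lambda_\phi})\le3P_\lambda(\text{cut})+2h^2$. ∎

#### One level of the recursion

**Lemma 6.** *Let $\mathcal D$ be a $\rho$-hard design of width at most $k'$, and let $N$ be a power of two with $2\le N\le2^{k'}$. Then there is a $\hat\rho$-hard design of width at most $6Nk'$, where*

$$\hat\rho=25280\,\rho/N^2+1920\,\gamma\,(3/4)^N.$$

*Proof.* **Variables.** There are $N$ buckets. Bucket $v$ contains $N$ *row copies* of the variables of $\mathcal D$, indexed $(v,1),\dots,(v,N)$. It also contains $N$ address copies and $2^N$ tables, each of $(v-1)\log_2N$ variables. We regard each table variable as a copy of the bit design.

**Arms.** An arm consists of a *head* $v\in[N]$ and a list of *entries*. Each entry is an arm of some copy. In order, the entries are:

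1. an arm of $\mathcal D$ for each address copy of bucket $v$, whose labels form a string $y\in\{0,1\}^N$;
2. a bit for each variable of table $y$ in bucket $v$, which together encode a string $\phi\in[N]^{v-1}$;
3. an arm $\alpha_i$ of $\mathcal D$ with label $1$ for each row copy $(v,i)$;
4. an arm $\zeta_u$ of $\mathcal D$ with label $0$ for each row copy $(u,\phi(u))$ with $u<v$.

The copy to which an entry belongs is determined by the head and the preceding entries. The label of the new arm is the parity of $v$.

**Blocks.** Arms with the same head are compared at their first differing entry. Formally, fix a head, a prefix of the list, and a block $(A,B)$ of the copy to which the next entry belongs. Among the arms with this head and prefix, those whose next entry is in $A$ form the first side of a new block, and those whose next entry is in $B$ form the second.

Arms with heads $u<v$ are compared in the row copy $(u,\phi(u))$, where $\phi$ is the string of the arm with head $v$. Formally, fix a row copy $(u,i)$. For a set $S$ of arms of $\mathcal D$, let

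$$X(S)=\{\text{head}=u,\ \alpha_i\in S\},\qquad Y(S)=\{\text{head}>u,\ \phi(u)=i,\ \zeta_u\in S\}.$$

Each block $(A,B)$ of $\mathcal D$ gives the two blocks $(X(A),Y(B))$ and $(Y(A),X(B))$.

Every new block inherits the variable of $(A,B)$ in the relevant copy, and blocks with an empty side are discarded. The two entries being compared are always distinct, in the second case because their labels differ. They cross exactly one block of their copy, so the two new arms cross exactly one new block. All new blocks are proper.

An arm lies in at most $3Nk'+N\log_2N$ blocks of the first kind and at most $2Nk'$ of the second. The width is thus at most $6Nk'$. Moreover, if every entry of an arm wins in its own copy, then that arm wins.

**Distributions.** On the row copies of a bucket, let $\omega^1=(\mu^1)^{\otimes N}$. Obtain $\omega^0$ by replacing one uniformly chosen factor with $\mu^0$. Under $\nu$, the buckets are independent, each with law $\omega^0\otimes\lambda$. Write $\phi(u)$ for the position of the $\mu^0$ factor in bucket $u$. Obtain $\nu_v$ by redrawing bucket $v$ from $\omega^1\otimes\lambda_\phi$, where $\phi=(\phi(1),\dots,\phi(v-1))$.

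On an input drawn from $\nu_v$, the winners of the address copies in bucket $v$ spell the address of the table that holds $\phi$. Every row copy $(v,i)$ has a winner of label $1$, and every row copy $(u,\phi(u))$ with $u<v$ has a winner of label $0$. These winners and the bits of $\phi$ form an arm with head $v$, and this arm wins. So the distributions $\hat\mu^0,\hat\mu^1$ of Lemma 3 satisfy the first hardness condition.

**Rate.** By (P2) and (P3), $\mathcal I(\omega^1\|\omega^0)\le\rho/N$. Apply Lemma 2 with reference distribution $\omega^1\otimes\lambda$, and use (P2) and Lemma 5. For every fixed $\phi$,

$$\mathcal I(\omega^0\otimes\lambda\,\|\,\omega^1\otimes\lambda_\phi)\le\frac{28\rho}N+12\Big(\frac{24\rho}N+2\gamma(3/4)^N\Big)=\frac{316\rho}N+24\gamma(3/4)^N=:\rho_1 .$$

Given $\phi(1),\dots,\phi(v-1)$, the laws $\nu$ and $\nu_v$ are the products of these two laws on bucket $v$ with a common law on the other buckets. By (P2) and joint convexity, $H^2(P_\nu,P_{\nu_v})\le\rho_1\mathbb E_\nu\tau_v$. Lemma 3 now bounds both required rates by $80\rho_1/N\le\hat\rho$. ∎

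#### Completing the proof

We construct, for each $k$, a design of width at most $k$ that is $(\kappa(k)\gamma/k^2)$-hard. Let $k_0$ be a sufficiently large universal constant. For $k<k_0$, use the bit design and $\kappa(k)=k^2$.

For $k\ge k_0$, put $k'=\lceil\log_2k\rceil$ and let $N$ be the largest power of two at most $k/(6k')$. Then $Nk'>k/12$ and $N\le2^{k'}$. By the choice of $k_0$, we also have $N\ge2$ and $1920(3/4)^N\le k^{-2}$. Applying Lemma 6 to the design for $k'$ shows that we may take

$$\kappa(k)=144\cdot25280\,\kappa(\lceil\log_2k\rceil)+1 .$$

The recursion ends after $O(\log^*k)$ steps, so $\kappa(k)=2^{O(\log^*k)}$. Put $\Lambda(k)=128\,\kappa(k)$. The design is then $\rho$-hard with

$$\rho=\frac{\Lambda(k)\Delta^2}{4k^2}.\tag{6}$$

A winning arm beats every other arm by exactly $\Delta$, so Lemma 4 gives the theorem. ∎

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 1 gives the upper bound, and Theorem 3 gives the term $k^2/(\Lambda(k)\Delta)$. It remains to prove a lower bound of order $k\ln T/\Delta$. This is a standard argument, which we include to cover finite $T$.

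Take $k+1$ arms with singleton blocks. Under $P$, arm $1$ beats every other arm by $\Delta$, and all other pairs tie. Let $\bar R$ be the algorithm's worst regret over instances with gap at least $\Delta$. Under $P$, some arm $j\ne1$ appears in at most $2\bar R/(k\Delta)$ rounds in expectation. Obtain $P'$ by letting $j$ beat every other arm by $\Delta$. The KL divergence from the history under $P$ to the history under $P'$ is at most $u:=32\Delta\bar R/k$.

Let $E$ be the event that arm $1$ fills at least $T$ of the $2T$ positions. The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}}$, so

$$2\bar R\ge\frac{\Delta T}2\big(P(E^c)+P'(E)\big)\ge\frac{\Delta T}4e^{-u}.$$

Hence $e^{2u}\ge ue^u\ge4\Delta^2T/k\ge\sqrt T$, which gives $\bar R\ge k\ln T/(128\Delta)$. ∎

**Corollary 2.** Take the design of width at most $k$ from Appendix B.5, and let $f(x)=1$ exactly when an arm of label $1$ wins on $x$. The event that a given arm wins is a conjunction of at most $k$ literals, and at most one arm wins. Thus $\mathrm{UC}_1(f)\le k$, and $f=\ell$ on the support of $\mu^\ell$.

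For $\Delta=\frac12$ the queries are noiseless. An algorithm with error $1/3$ has output laws at total variation distance at least $1/3$ under $\mu^0$ and $\mu^1$. By (6),

$$\frac19\le\frac{\Lambda(k)}{16k^2}\,\mathrm R^{\rm dt}(f).\qquad∎$$

## C Limitations

The exact rate $\Theta(k\sqrt T)$ is proved for the model that allows ties. For strict Condorcet winners a factor $2^{O(\log^*k)}$ remains, and we do not know whether it can be removed. The constants in the lower bounds are large, and the hard structures have exponentially many arms. A particular structure of width $k$ may be much easier.

The algorithm of Theorem 1(b) comes from minimax duality, and we give no efficient implementation. We also assume that the dependencies are known and correct, and that related observations are reused duel outcomes. Erroneous annotations and separately generated side observations are outside this analysis.
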